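# The Optimal Scaling Law of Parallel Tree Search with a Deterministic Evaluator

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern tree search evaluates positions in batches with a deterministic network, so errors cannot be averaged out by evaluating a position again. We determine how fast such a search can improve with compute, in two-player win/loss games where errors at distinct positions are independent. Under an explicit accuracy condition, the optimal worst-case probability of choosing a losing move with $M$ rounds of $N$ evaluations is $(MN)^{-\rho+o(1)}$ whenever $M/\log(2N)\to\infty$. The exponent $\rho>1$ is an explicit function of the branching factor and the error distributions. The lower bound holds for all sequential algorithms, so parallelism costs nothing in the exponent. Logarithmically many rounds are necessary. We also determine the optimal exponent for estimating the value of the root, which is strictly smaller.

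## 1 Introduction

Particle Monte Carlo Tree Search (PMCTS) [1] runs $M$ rounds, each evaluating $N$ positions with a neural network. Oren et al. identify the determinism of the network as a central obstacle: a repeated evaluation repeats its error, so only distinct positions supply information. Their experiments show playing strength growing with $N$. Their analysis bounds the noise of a single backup, and leaves open how the quality of the final decision can scale with $M$ and $N$.

This question is difficult for three reasons. (I) Maximizing over noisy values selects favourable errors, and deeper search can make decisions worse [3, 4, 5]. (II) Evidence for a win must cover every defence, and must be gathered without knowing the winning strategy. (III) A selective search backtracks after each surprise, which suggests that it needs many sequential rounds.

We answer the question for two-player games with independent evaluation errors. We introduce *Window Search*, a batch-parallel algorithm, and prove that no algorithm has a better error exponent.

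For example, suppose that the evaluator returns the true value $\pm1$ plus Gaussian noise of variance $\sigma^2$, that positions have at most $b$ moves, and that $\sigma^2\log b<1$. The optimal probability of a losing move is then $(MN)^{-\rho+o(1)}$, with

$$\rho=\frac{1+\sqrt{1-\sigma^2\log b}}{1-\sqrt{1-\sigma^2\log b}}.$$

For $b=20$ and $\sigma=1/2$ this gives $\rho\approx3$. For small $\sigma$ we have $\rho\sim4/(\sigma^2\log b)$. In that regime, halving the evaluator's variance reduces the required search budget to roughly its square root.

## 2 Background

### 2.1 Games and deterministic evaluators

A *game* is a rooted tree of positions, each with between $1$ and $b$ moves, where $b\ge2$. Max moves at the root and the players alternate. Each position has a value $V(u)\in\{\pm1\}$, equal to the maximum or minimum of its successors' values according to who moves.

The trees are infinite, which models games whose end lies beyond the search. A finite game is included by extending each terminal position with forced moves, whose evaluations the search can simulate.

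Evaluating $u$ always returns the same value $Y_u$. The variables $Y_u$ are independent, with law $P$ if the player to move wins and law $Q$ otherwise. These laws are known and mutually absolutely continuous. Independence strengthens the assumption of uncorrelated errors in Theorem 3 of [1]. Define

$$Z_t=\int dP^{1-t}\,dQ^{t},\qquad \Phi(t)=\log\big(b\,Z_tZ_{1-t}\big).$$

**Throughout, we assume that $bZ_{1/2}^2<1$.** The function $\Phi$ is continuous and convex on $[0,1]$ and symmetric about $1/2$, with $\Phi(0)>0>\Phi(1/2)$. Let $s$ be its unique zero in $(0,1/2)$, and put

$$\rho=\frac{1-s}{s}.$$

In the Gaussian example, $\Phi(t)=\log b-4t(1-t)/\sigma^2$.

### 2.2 Batch-parallel search

An *$(M,N)$-search* is a possibly randomized algorithm that makes $M$ adaptive rounds of at most $N$ evaluations. As in PMCTS, a position other than the root can be evaluated only if its predecessor was evaluated in an earlier round. We speak of *free access* when this restriction is removed.

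Let $\delta_{\rm move}(M,N)$ be the minimax probability of returning a losing move, over games that Max wins. Let $\delta_{\rm val}(M,N)$ be the minimax probability of reporting the wrong root value, over all games.

### 2.3 Strategy trees and evidence

The *evidence* at $u$ is $\lambda_u=\pm\log\frac{dP}{dQ}(Y_u)$, with the plus sign when Max moves. Let $S(u)$ be the sum of the evidence over the strict ancestors of $u$, and let $x_u=V(u)\lambda_u$.

The *strategy tree* $\Sigma(u)$ consists of $u$ and the positions reachable from it when the winner always takes her first winning move. The value is constant on $\Sigma(u)$. For $z\in\Sigma(u)$, put $X(u,z)=V(u)(S(z)-S(u))$. This is the sum of $x$ along the path from $u$ to $z$, excluding $z$.

Winner and loser alternate along such a path. For even $n$, there are therefore at most $b^{n/2}$ positions $z\in\Sigma(u)$ lying $n$ plies below $u$, and each satisfies

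$$\mathbb E\,e^{-tX(u,z)}=\big(e^{\Phi(t)}/b\big)^{n/2}.\tag{1}$$

## 3 Window Search

Window Search backs up accumulated evidence by minimax. Each node restricts the search below it to the range of values that it has already taken.

The parameters are a clipping level $\Lambda$, an even block length $\ell$, a cell width $w=\Lambda\ell$, a margin $K\ge w$, a lookahead $k$ divisible by $\ell$, and a target width $h=mw$ with integer $m\ge3$. All evidence is clipped to $[-\Lambda,\Lambda]$.

The search starts from a position $o$, from which $S$ is measured. Its *nodes* are the positions at a multiple of $\ell$ plies below $o$. The *children* of a node lie $\ell$ plies below it. Thus $S$ changes by at most $w$ from a node to a child.

**Expansion:** To expand $v$, evaluate all positions within $\ell+k$ plies below it. Label each child $c$ with the sign of the minimax value of the $k$-ply game from $c$ with payoffs $S(z)-S(c)$, counting zero as positive. Then solve the $\ell$-ply game from $v$ with these labels. This gives a predicted winner $\kappa\in\{\pm1\}$ and her first-winning-move strategy. Add all children to the tree, with *scores*

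$$H(c)=\begin{cases}S(c)+\kappa K&\text{if $c$ is reachable under that strategy,}\\ S(c)-\kappa K&\text{otherwise.}\end{cases}$$

**Backpropagation:** The *tree value* of a node is the minimax value of the current tree below it, with the scores of unexpanded nodes as payoffs. The *window* $I(v)$ of an expanded node is the smallest interval $[iw,jw)$, with $i,j$ integers, that contains every tree value $v$ has had since its expansion. Windows only grow.

**Selection:** The first phase expands $o$. Each later phase expands, in parallel, every unexpanded node whose score lies in the windows of all its strict ancestors. Backpropagation follows each phase. The search stops when $I(o)=[\alpha,\beta)$ has length greater than $h$.

**Choosing a move:** Run the search from each successor of the game's root. Choose the successor with the largest $\alpha$.

**Estimating the value:** Run the search from the game's root.

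- If its window last grew upwards, report $+1$, unless $\alpha<-(1-s)h$, in which case report $-1$.
- If it last grew downwards, report $-1$, unless $\beta>(1-s)h$, in which case report $+1$.

If the budget runs out first, return an arbitrary answer.

## 4 Theoretical Analysis

We establish three results. Formal statements and proofs are given in Appendix A.

**Theorem 1 (Optimal scaling of action selection, informal).** *As $M/\log(2N)\to\infty$,*
$$\delta_{\rm move}(M,N)=(MN)^{-\rho+o(1)}.$$

*Intuition.* A strategy tree contains about $e^{sh}$ positions with accumulated evidence below $h$. The probability that the evidence falls to $-h$ somewhere in it is about $e^{-(1-s)h}$. The exponent is the ratio of these two rates. The main difficulty is to show that finding the strategy costs almost nothing more than checking it, in every game.

**Theorem 2 (Optimal scaling of value estimation, informal).** *As $M/\log(2N)\to\infty$,*
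$$\delta_{\rm val}(M,N)=(MN)^{-(1-s)\rho+o(1)}.$$

*Intuition.* One misleading line can cancel all the evidence that the budget buys, leaving the value undecided. This does not yet cause a wrong move, because an undecided move is still preferred to a refuted one.

**Theorem 3 (Number of rounds, informal).** *For every $\varepsilon>0$, both exponents are attained to within $\varepsilon$ once $M\ge C_\varepsilon\log(2N)$. With free access, $M\ge C_\varepsilon$ suffices. Without free access, $M=o(\log N)$ rounds give exponent zero.*

*Intuition.* Nested windows can shrink only $m$ times along a path, and $m$ does not depend on the budget. This bounds the sequential depth of backtracking.

## 5 Related Work

The closest work is Althöfer's incremental negamax algorithm [2]. It uses evaluations of interior positions, and its error decays exponentially with depth when errors are independent and sufficiently small (see also [6]). Our use of accumulated evidence and our fixed-depth labels follow that idea. For a full-width search with budget $T$, a union bound based on (1) gives move error $O(T^{\Phi(1/2)/\log b})$. In the example of Section 1 this is about $T^{-1/3}$, against the optimal $T^{-3}$. We know of no published determination of the optimal dependence on the budget, even for $N=1$.

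Window Search is related to best-first minimax [7]. Searching noisy data for a single path is studied in sequential decoding, where power laws also arise [8], and in statistics [9]. Here the hidden object is a strategy tree. Our lower bounds use the critical win–loss games of [5]. They adapt flow arguments for random networks [10] and the connection between reconstruction and electrical resistance [11]. Best-arm analyses of tree search [12, 13] assume that a leaf can be resampled, which a deterministic evaluator rules out.

Parallel game-tree search has been analysed with exact leaf values [14], and through the excess regret of parallel rollouts [15]. Batched search with neural evaluations has been studied mainly empirically [1, 16], as has the exchange between training and search compute [17].

## 6 Conclusions and Future Work

We determined the optimal error exponents of game-tree search with a deterministic evaluator, and showed that batch-parallel search attains them. Once the number of rounds is more than logarithmic in the batch size, the exponents depend only on the branching factor and the evaluator.

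The results are asymptotic, and the constants in our construction are large. They assume independent errors, binary outcomes and $bZ_{1/2}^2<1$. We do not claim that PMCTS itself attains these exponents. Correlated errors and the exact trade-off at $M=\Theta(\log N)$ are left to future work.

## A Formal Theoretical Analysis

Theorems 1–3 follow from Theorems 4 and 5 below.

### A.1 The performance of Window Search

**Theorem 4 (Upper bounds, formal).** *For every $\varepsilon>0$ there is $C=C(b,P,Q,\varepsilon)$ such that, whenever $M\ge C\log(2N)$,*
$$\delta_{\rm move}(M,N)\le C(MN)^{-\rho+\varepsilon},\qquad \delta_{\rm val}(M,N)\le C(MN)^{-(1-s)\rho+\varepsilon}.$$
*With free access, the same bounds hold whenever $M\ge C$.*

**Parameters.** Fix $t\in(s,1/2)$. With clipped evidence, (1) holds with a continuous function $\Psi$ in place of $\Phi$. By dominated convergence, $\Psi\to\Phi$ pointwise on $[0,1]$ as $\Lambda\to\infty$. Choose $\Lambda$ so that $\Psi$ is negative at $t$, $1/2$ and $1-t$.

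By continuity, there are $p>1$ and $\gamma>0$ such that, for every child $c\in\Sigma(v)$ of a node $v$,

$$\big\|e^{-rX(v,c)}\big\|_p=\big(e^{\Psi(pr)}/b\big)^{\ell/(2p)}\le b^{-\ell/2}e^{-2\gamma\ell}\qquad(r\in\{t,1/2\}).\tag{2}$$

Let $p'=p/(p-1)$. Choose first $K$ and then $k$ as fixed multiples of $\ell$, large enough that

$$16\,b^\ell e^{\gamma\ell+w-(1-2t)K}\le1,\qquad b^\ell e^{k\Psi(1/2)/2}\le e^{-2p'K}.\tag{3}$$

Constants in $O(\ell)$ depend on these choices **but not on $m$**. We fix $m$ and take $\ell$ sufficiently large.

**Label errors.** Let $B_c$ be the event that $X(c,z)\le0$ for some $z\in\Sigma(c)$ lying $k$ plies below $c$. Outside $B_c$, the label of $c$ is correct. For a node $z\neq o$, let $E_z$ be the union of $B_c$ over all children $c$ of the parent of $z$. By the clipped form of (1) and by (3),

$$\mathbb P(E_z)\le e^{-2p'K}.\tag{4}$$

Call an edge from a node $v$ to a child $c$ *regular* if $c\in\Sigma(v)$, and a *deviation* otherwise. Outside $E_c$, we have $H(c)=S(c)+V(v)K$ on a regular edge and $H(c)=S(c)-V(v)K$ on a deviation.

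**Witnesses.** Let $a$ be an ancestor of $u$, possibly equal to $u$. List the deviations on the path from $a$ to $u$ as $(v_1,c_1),\dots,(v_j,c_j)$, and put $c_0=a$ and $v_{j+1}=u$.

A *witness* $\omega$ from $a$ to $u$ consists of this path together with a nonempty regular path from each $v_i$, $1\le i\le j$, to a node $z_i$. Its size $|\omega|$ is its total number of edges. Put

$$g(v,z)=-X(v,z)+2K\mathbf 1_{E_z}+2w,\qquad g_i=g(v_i,z_i).$$

The witness is *valid* if

$$g_i\ge2K\quad(1\le i\le j),\qquad \sum_{i=0}^jX(c_i,v_{i+1})\le h+3K+\sum_{i=1}^jg_i.\tag{5}$$

**Lemma 1.** *Every expanded node $u$ has a valid witness from $o$ whose restriction below any ancestor $a$ of $u$ is a valid witness from $a$.*

*Proof.* Fix a time after $u$ was expanded. Consider a deviation $(v,c)$ on the path to $u$, and assume by symmetry that $V(v)=+1$. Among the nodes of $\Sigma(v)\setminus\{v\}$ in the current tree, choose $z$ to maximize $g=g(v,z)$.

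All these nodes have score at least $S(v)+K+2w-g$. Max can follow $\Sigma(v)$, so every tree value of $v$ since its expansion obeys the same bound. Rounding to the grid loses at most $w$. Every expanded strict descendant $y$ of $v$ therefore satisfies

$$H(y)\ge S(v)+K+w-g,\qquad\text{and hence}\qquad S(y)\ge S(c)-g.\tag{6}$$

If $E_c$ fails, then $H(c)\le S(v)+w-K$, and (6) with $y=c$ gives $g\ge2K$. If $E_c$ holds, any regular child $z'$ of $v$ has $g(v,z')\ge2K$. This proves the first condition of (5).

Now cut the path from $a$ to $u$ at the deviations whose endpoints have different values. On each remaining piece, measure the change of $S$ in the direction of the common value of its nodes.

On the first piece this change is at most $h+3K$. Indeed, all expanded nodes other than $o$ have scores in one window of $o$ of length at most $h$, and that window meets $[-K-w,K+w]$. On a piece beginning at $c_i$, the change is at most $g_i$, by (6). Each deviation inside a piece contributes at least $-w\ge-g_i$. Summing gives the second condition of (5). The nodes $z_i$ were chosen independently of $a$. ∎

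**Lemma 2.** *For every node $a$,*
$$\sum_{\omega\text{ from }a}e^{\gamma\ell|\omega|}\,\mathbb P(\omega\text{ is valid})\le4e^{t(h+3K)}.$$

*Proof.* The indicator of (5) is at most

$$\exp\Big(t\Big[h+3K+\sum g_i-\sum X(c_i,v_{i+1})\Big]+\big(\tfrac12-t\big)\sum(g_i-2K)\Big).$$

This equals $e^{t(h+3K)}e^{j(w-(1-2t)K)}\,UW$, where

$$U=\exp\Big(-t\sum_{i=0}^jX(c_i,v_{i+1})-\tfrac12\sum_{i=1}^jX(v_i,z_i)\Big),\qquad W=\exp\Big(K\sum_{i=1}^j\mathbf 1_{E_{z_i}}\Big).$$

We use $\mathbb E[UW]\le\|U\|_p\|W\|_{p'}$. Call the positions from $0$ to $\ell-1$ plies below a node its *block*. The regular edges of $\omega$ use distinct blocks. By independence and (2), each contributes a factor of at most $b^{-\ell/2}e^{-2\gamma\ell}$ to $\|U\|_p$.

The event $E_{z_i}$ depends only on blocks of nodes separated from $a$ by $i-1$ or $i$ deviations. The events with even $i$ are therefore independent, as are those with odd $i$. Cauchy–Schwarz and (4) give $\|W\|_{p'}\le2^j$.

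A node has at most $b^{\ell/2}$ regular children. Including the weight $e^{\gamma\ell}$ per edge, the sum over regular paths from any node is thus at most $\sum_{n\ge0}e^{-\gamma\ell n}\le2$. A witness consists of $2j+1$ regular paths and $j$ deviations, and each deviation has at most $b^\ell$ choices. The total is at most

$$2e^{t(h+3K)}\sum_{j\ge0}\big(8b^\ell e^{\gamma\ell+w-(1-2t)K}\big)^j,$$

and (3) completes the proof. ∎

A fixed budget requires a tail bound as well as a bound on the mean.

**Lemma 3.** *There is a constant $d$, depending on $m$ but not on $\ell$, such that the following holds with probability at least $1-2e^{-h}$. At most $e^{th+O(\ell)}$ nodes are expanded, and all lie within $d$ generations of $o$.*

*Proof.* Both $h$ and $K$ are fixed multiples of $\ell$. By Lemma 2, we can choose $d$ so that, except with probability $e^{-h}$, no valid witness from $o$ has size greater than $d$.

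Call $u$ *admissible* if it has a valid witness of size at most $d$ from each of its ancestors. Outside the exceptional event, Lemma 1 shows that all expanded nodes are admissible. Let $A$ be the number of admissible nodes. We bound $\mathbb EA^q$ for a fixed integer $q$.

The *support* of a witness is the set of nodes at most $k/\ell$ generations below one of its nodes. Validity depends only on the blocks of the support. A witness of size at most $d$ has a support of at most $2(d+1)b^k$ nodes.

Encode a tuple $(u_1,\dots,u_q)$ of admissible nodes as follows, starting with $F=\varnothing$.

- If $u_i\in F$, record $u_i$.
- Otherwise, let $a$ be the first node outside $F$ on the path from $o$ to $u_i$. Record a valid witness of size at most $d$ from $a$ to $u_i$, and add its support to $F$.

The record determines the tuple. The set $F$ stays closed under ancestors, so each new support is disjoint from $F$. The witnesses in any fixed record are therefore valid independently.

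Sum the probabilities of all records, starting with the last entry. There are at most $1+b^\ell|F|$ choices for $a$. By Lemma 2, each entry contributes a factor of at most

$$|F|+(1+b^\ell|F|)\,4e^{t(h+3K)}.$$

Since $|F|\le2q(d+1)b^k$, this is at most $e^{th+C_1\ell}$ for large $\ell$, with $C_1$ independent of $m$ and $q$. Markov's inequality gives $\mathbb P(A>e^{th+(C_1+1)\ell})\le e^{-q\ell}$. Take $q\ge m\Lambda$. ∎

**Lemma 4.** *If all expanded nodes lie within $d$ generations of $o$, the search stops within $1+m\cdot m!\,(d+1)^m$ phases.*

*Proof.* Let $J$ be a grid interval. Say that a node $c$ *leaves* $J$ if $H(c)\notin J$, or if $c$ is expanded and $I(c)\not\subseteq J$. We first show:

$$\text{if $v$ is expanded and all its children leave $J$, then } I(v)\not\subseteq J.\tag{7}$$

Suppose that $I(v)\subseteq J$. Then no strict descendant of $v$ with score outside $J$ has been expanded. Each child has at some time had a tree value outside $J$, say above it. At that time Max could force play from that child to unexpanded nodes with scores above $J$. Those nodes are still unexpanded, so the child's tree value is still above $J$. The tree value of $v$ equals that of one of its children, which is a contradiction.

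Put $\tau_0=0$ and $\tau_j=(d+1)((j-1)\tau_{j-1}+1)$, so that $\tau_j\le j!\,(d+1)^j$. We prove the following claim by induction on $j$.

*Suppose that $v$ is expanded, and that $J$ has at most $j$ cells and is contained in the windows of all strict ancestors of $v$. Then $I(v)\not\subseteq J$ within $\tau_j$ phases, unless the search stops first.*

The case $j=0$ holds because windows are nonempty. For $j\ge1$, as long as $I(v)$ is a proper subset of $J$, the induction hypothesis applied to $I(v)$ makes it grow within $\tau_{j-1}$ phases. So within $(j-1)\tau_{j-1}$ phases, either $I(v)\not\subseteq J$ or $I(v)=J$.

In the second case, after one more phase, every child with score in $J$ is expanded and satisfies the hypothesis of the claim. Repeat the argument for all these children simultaneously. After $d+1$ repetitions, every branch has reached a node that leaves $J$. Applying (7) upwards proves the claim.

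For $v=o$, the claim shows that the window grows at least once every $\tau_m$ phases until it has more than $m$ cells. ∎

**Proof of Theorem 4.** Let $D_v=\sup_z(-X(v,z))\ge0$, where $z$ ranges over the nodes of $\Sigma(v)$. For large $\ell$,

$$\mathbb E\,e^{(1-t)D_v}\le\sum_{n\ge0}e^{n\ell\Psi(1-t)/2}\le2.\tag{8}$$

Suppose that $v$ is expanded and $V(v)=+1$. Since Max can follow $\Sigma(v)$,

$$\inf I(v)\ge S(v)-D_v-2K,\qquad S(y)\ge S(v)-D_v-4K\tag{9}$$

for every descendant $y$ of $v$ in the tree. The second bound holds because the parent of a strict descendant either is $v$ or has its score in $I(v)$. Symmetric bounds hold when $V(v)=-1$. We first bound the errors of searches that run to completion.

*Choosing a move.* Fix a winning successor $o$ of the game's root, and suppose that a losing successor $o'$ is chosen. Then $\alpha'\ge\alpha$, so (9) gives

$$h<\beta'-\alpha'\le\beta'-\alpha\le D_{o'}+D_o+4K.$$

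By independence, (8) and a union bound over $o'$, this has probability at most $e^{-(1-t)h+O(\ell)}$.

*Estimating the value.* By symmetry, let $V(o)=+1$. One kind of error requires $\alpha<-(1-s)h$. By (8) and (9), its probability is at most $e^{-(1-t)(1-s)h+O(\ell)}$.

In the other kind, $\beta\le(1-s)h$, and the tree value of $o$ was at least $\beta-w$ before finally falling below $\alpha+w$. Play Max's optimal strategy from the earlier time against Min's optimal strategy from the final time. This gives an expanded node $y$ with $H(y)\ge\beta-w$ that has a descendant with score below $\alpha+w$.

If $V(y)=+1$, then (9) gives $D_y\ge h-O(\ell)$. Otherwise, let $(v,c)$ be the first edge on the path to $y$ whose endpoints have different values. Applying (9) at $v$ and at $c$ gives $D_v+D_c\ge h-O(\ell)$. In both cases, some expanded node $v$ satisfies

$$D_v+\max_{(v,c)\text{ a deviation}}D_c\ge h-O(\ell),\tag{10}$$

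where an empty maximum is zero.

Because $V(o)=+1$ and $\beta\le(1-s)h$, the proof of Lemma 1 gives a witness from $o$ to $v$ that is valid with $(1-s)h$ in place of $h$. Lemma 2 also holds with this replacement.

The support of the witness involves only the first $k+\ell$ plies below $v$. Changing the evaluations there changes $D_v$ and $D_c$ by $O(\ell)$. Moreover, $D_v$ and $D_c$ depend on disjoint sets of evaluations. By (8), the probability of (10), conditional on the support, is at most $e^{-(1-t)h+O(\ell)}$. Summing over witnesses bounds this kind of error by

$$e^{t(1-s)h-(1-t)h+O(\ell)}.$$

*The budget.* By Lemmas 3 and 4, except with probability $2be^{-h}$, the searches use at most $e^{th+C_2\ell}$ evaluations and a number of phases bounded independently of $\ell$. Here $C_2$ does not depend on $m$. Choose the largest even $\ell$ with $e^{th+C_2\ell}\le MN/2$. Bounded values of $MN$ are absorbed into $C$.

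Carry out each phase ply by ply, in batches of size $N$. This takes at most $M/2+C_3\log(MN)$ rounds, for a constant $C_3$. That is at most $M$ when $M\ge C\log(2N)$ and $C$ is large. With free access, a phase need not be divided by plies, and $M/2+C_3$ rounds suffice.

Finally, $h=m\Lambda\ell$, so the terms $O(\ell)$ are negligible relative to $h$ when $m$ is large. Taking $t$ close to $s$ and then $m$ large brings the two exponents within $\varepsilon$ of $(1-s)/s$ and $(1-s)^2/s$. ∎

### A.2 Lower bounds for all searches

**Theorem 5 (Lower bounds, formal).** *For every $\varepsilon>0$ there is $c>0$ such that every algorithm making at most $T\ge1$ evaluations, even sequentially and with free access, has worst-case move error at least $cT^{-\rho-\varepsilon}$ and worst-case value error at least $cT^{-(1-s)\rho-\varepsilon}$. Without free access, $\delta_{\rm move}(M,N)$ and $\delta_{\rm val}(M,N)$ are both at least $Z_{1/2}^{4M}/4$.*

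Evidence is not clipped in this section. Constants $C$ and $c$ do not depend on $T$ and may change from line to line.

**The prior.** Every position has $b$ moves. If the mover wins, exactly one of her moves wins, chosen uniformly and independently. Whenever the algorithm evaluates a position, we also reveal the evaluations of all its ancestors. An unevaluated position then has an entirely unevaluated subtree.

Let $L_v^+$ and $L_v^-$ be the likelihoods of the revealed evaluations in the subtree of $v$, given that its mover wins or loses respectively. For evaluated $v$,

$$\frac{L_v^+}{L_v^-}=\frac{dP}{dQ}(Y_v)\cdot\frac1b\sum_{c}\frac{L_c^-}{L_c^+},$$

where $c$ ranges over the successors of $v$.

Let $R_v$ be the likelihood under the true value of $v$ divided by the likelihood under the opposite value. If $v$ is unevaluated, then $R_v=1$. Otherwise,

$$R_v=\begin{cases}b^{-1}e^{x_v}(R_{c^*}+r_v)&\text{if the mover wins by moving to }c^*,\\[2pt] b\,e^{x_v}\big(\sum_cR_c^{-1}\big)^{-1}&\text{if the mover loses.}\end{cases}\tag{11}$$

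Here $r_v=\sum_{c\ne c^*}R_c^{-1}$, and we set $r_v=0$ when the mover loses. Up to scaling, these are the series and parallel laws for resistances on the strategy tree.

Conditional on the value of $c$ and on everything outside its subtree, $R_c^{-1}$ is the likelihood ratio of an adaptive transcript, so it has mean at most $1$. Let $\mathcal G$ record the shape of a strategy tree $\Sigma(o)$ and all evaluations on it, revealed or not. It follows that

$$\mathbb E[r_v\mid\mathcal G]\le b\qquad(v\in\Sigma(o)).\tag{12}$$

**Lemma 5.** *For every $\eta\in(0,s)$ there are an even $n$ and constants $\theta,\Lambda>0$ with the following property. Consider the $n$-ply paths from $v$ in $\Sigma(v)$ on which every summand of $X$ has absolute value at most $\Lambda$. The expected numbers $\mu$ and $\mu'$ of such paths with $X\le\theta$ and $X\le-\theta$, respectively, satisfy*
$$e^{(s-\eta)\theta}\le\mu\le e^{s\theta},\qquad e^{-(1-s+\eta)\theta}\le\mu'\le e^{-(1-s)\theta}.$$

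*Proof.* Let $\xi$ be the sum of $x$ over two consecutive plies. For $r\in\{s,1-s\}$, the factor $be^{-r\xi}$ is a probability density with respect to the law of $\xi$. Under the tilted law, $\xi$ has finite variance and mean $-\Phi'(r)$. This mean is some $a>0$ for $r=s$, and $-a$ for $r=1-s$.

Put $\theta=an/2$. Without the restriction involving $\Lambda$, the expected counts are $\widetilde{\mathbb E}[e^{rX};X\le\pm\theta]$. They are at most $e^{\pm r\theta}$, and by the central limit theorem they are at least $e^{\pm r\theta-o(n)}$. Take $n$ large, and then $\Lambda$ large. ∎

**Lemma 6.** *Let the mover lose at $o$, and condition on everything outside its subtree. With probability at least $5/6$,*
$$R_o\le CT^{\rho_\eta},\qquad\text{where }\rho_\eta=\frac1{s-\eta}-1.$$

*Proof.* Let generation $0$ consist of all $G_0=b^{n_0/2}$ positions of $\Sigma(o)$ lying an even number $n_0$ of plies below $o$. The offspring of a position are the endpoints of the paths counted by $\mu$. This defines a supercritical Galton–Watson process with bounded offspring. Its generation sizes satisfy $\mathbb EG_j=G_0\mu^j$ and $\operatorname{Var}G_j\le CG_0\mu^{2j}$, with $C$ independent of $n_0$. Fix $n_0$ so large that $\mathbb P(G_j<\mu^j/2)\le1/20$ for every $j$.

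Let $J$ be minimal with $\mu^J\ge4T$. The algorithm touches at most $T$ of the subtrees rooted in generation $J$. With probability at least $19/20$, at least $\mu^J/4$ of them are untouched. Call their roots *sinks*, and let $f(v)$ be the fraction of sinks in the subtree of $v$. We claim that

$$R_o\le b\sum_{v\in\Sigma(o)}f(v)^2e^{X(o,v)}(1+e^{x_v}r_v).\tag{13}$$

To see this, let $\mathcal E_v=\sum_{y\in\Sigma(v)}f(y)^2e^{X(v,y)}(1+e^{x_y}r_y)$. We show by induction upwards from the sinks that $f(v)^2R_v\le b\mathcal E_v$ when the mover loses, and $f(v)^2R_v\le\mathcal E_v$ when she wins.

This is immediate at unevaluated positions, including the sinks, and wherever $f(v)=0$. At other positions it follows from (11). When the mover loses, we also use the Cauchy–Schwarz inequality

$$f(v)^2\Big(\sum_cR_c^{-1}\Big)^{-1}\le\sum_cf(c)^2R_c.$$

This proves (13).

For $y$ in generation $j$, let $G(y)$ be its number of descendants in generation $J$. Then $f\le4G(y)/\mu^J$ throughout the subtree of $y$. Also, $G(y)$ is $\mathcal G$-measurable and

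$$\mathbb E\sum_{y\text{ in generation }j}G(y)^2\le C\mu^{2J-j}.$$

Let $\Xi$ be the maximum of $e^{X(o,v)}$ over positions of $\Sigma(o)$ within $n_0$ plies of $o$. Its law does not depend on $T$. On a path to a sink, between generations $j$ and $j+1$, we have $e^{X(o,v)}\le C\,\Xi e^{j\theta}$ and $x_v\le\Lambda$. At a sink, $r_v=0$.

By (12), the right side of (13) is therefore at most $\Xi$ times a random variable with mean at most

$$C\sum_{j=0}^J(e^\theta/\mu)^j\le C\mu^{J\rho_\eta}\le CT^{\rho_\eta}.$$

Bound $\Xi$ by a constant and apply Markov's inequality, each with failure probability at most $1/20$. The total failure probability is at most $3/20<1/6$. ∎

**Proof of Theorem 5.**

*Choosing a move.* Let $\Pi_0$ be the distribution in which exactly the first two root moves win, and the subtrees follow the prior independently. For $i\in\{1,2\}$, let $\Pi_i$ be the same distribution except that move $i$ loses.

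We may assume that the worst-case error $\delta$ is at most $1/3$. Under $\Pi_0$, some move $i\in\{1,2\}$ is then chosen with probability at least $1/3$. Let $o$ be the position it leads to. The likelihood ratio of the transcript under $\Pi_0$ against $\Pi_i$ is $R_o$. By Lemma 6,

$$\delta\ge\Pi_i(\text{choose }i)=\mathbb E_{\Pi_0}\big[R_o^{-1};\text{ choose }i\big]\ge\frac{1/3-1/6}{CT^{\rho_\eta}}.$$

Since $\rho_\eta\to\rho$ as $\eta\to0$, the first bound follows.

*Estimating the value.* Let $o$ be the game's root, and give its two values equal probability. The error is at least $\frac12\mathbb E\min\{1,R_o^{-1}\}$, where the expectation is conditional on the mover losing.

The paths counted by $\mu'$ define a subcritical Galton–Watson process started at $o$. Put $J'=\lceil\rho_\eta\log T/\theta\rceil$. The size of generation $J'$ has mean $(\mu')^{J'}$ and second moment at most $C(\mu')^{J'}$. This generation is therefore nonempty with probability at least

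$$c(\mu')^{J'}\ge cT^{-(1-s+\eta)\rho_\eta}.$$

On this event, let $z$ be its first member. The choice of $z$ does not depend on the evaluations or winning moves in the subtree of $z$. Along the path to $z$, the quantities $X(o,v)$ and the summands $x_v$ are bounded above by a constant, and $e^{X(o,z)}\le T^{-\rho_\eta}$.

Iterate (11) along this path, keeping only the path's term in each parallel sum, and stop early if an unevaluated position is reached. This gives

$$R_o\le C\sum_{v\text{ a strict ancestor of }z}(1+r_v)+T^{-\rho_\eta}R_z.$$

By (12), Markov's inequality and Lemma 6 at $z$, we have $R_o\le C\log(2T)$ with conditional probability at least $1/2$. The error is thus at least $cT^{-(1-s+\eta)\rho_\eta}/\log(2T)$. Taking $\eta$ small gives the second bound.

*The number of rounds.* Consider two root moves, each followed by a forced line, of which exactly one wins. Without free access, $M$ rounds reveal at most the first $M$ evaluations of each line. The Bhattacharyya coefficient between the two possible laws of these evaluations is $Z_{1/2}^{2M}$. Le Cam's inequality states that every test between two laws with coefficient $B$ errs with probability at least $B^2/4$ under one of them. This gives the bound for moves. A single forced line with either outcome gives the bound for values. ∎
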